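\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\wid}{width}
\DeclareMathOperator{\Flt}{Flt}

\title{A sign rule for the complexity of integer generalized linear
multiplicative programs in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of exactly minimizing
$\prod_{j=1}^p(c_j^\top x+d_j)^{\alpha_j}$ over the integer points of a polytope
on which all factors are positive, when the exponents are integers and the
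number of variables is fixed. Append the number
$\alpha_0=-(\alpha_1+\dots+\alpha_p)$ to the exponents. Call the exponent vector
oscillatory if at least four of these $p+1$ numbers are negative and, in some
ordering, four of their partial sums have the signs $-,+,-,+$ in this order. For
every fixed oscillatory vector, the problem is NP-hard with two variables. All
other exponent vectors are handled by one algorithm, whose running time in each
fixed dimension is polynomial in the input length and $\sum_j|\alpha_j|$. In
particular, this covers arbitrarily many positive exponents together with two
negative ones, whereas a single positive exponent can already give an NP-hard
problem. The algorithm rests on a new flatness theorem for connected, possibly
nonconvex, subsets of the sublevel sets.

\medskip\noindent
\textbf{Keywords} Global optimization $\cdot$ Linear multiplicative program
$\cdot$ Integer programming $\cdot$ Flatness theorem $\cdot$ Computational
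complexity

\smallskip\noindent
\textbf{Mathematics Subject Classification} 90C26 $\cdot$ 90C10 $\cdot$ 90C60
\end{abstract}

\section{Introduction}

We study the integer generalized linear multiplicative program
\[
({\rm IGLMP})\left\{
\begin{aligned}
&\min~ h(x)=\prod_{j=1}^{p}(c_j^\top x+d_j)^{\alpha_j}\\
&~{\rm s.t.}~~x\in\cX\cap\Z^n,\qquad \cX:=\{x\in\R^n \mid Ax\le b\}.
\end{aligned}\right.
\]
The data $A\in\mathbb{Q}^{m\times n}$, $b$, $c_j$, $d_j$ are rational, $\cX$ is
bounded, and each factor $y_j(x):=c_j^\top x+d_j$ is positive on $\cX$. The
exponents are nonzero integers; rational exponents are brought to this form by
raising $h$ to a positive power. We write $L$ for the binary length of the input
and $\|\alpha\|_1=\sum_{j=1}^p|\alpha_j|$.

The continuous version of the problem is NP-hard even for $\alpha=(1,1)$
\cite{Matsui}, and has approximation schemes when the number of factors is fixed
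\cite{DL,MS}. Its difficulty depends on the signs of the exponents. Zhang
\cite{Zhang} absorbs all factors with negative exponents into a convex subproblem
and branches in a space whose dimension is the number $\bar p$ of positive
exponents. Integer variables arise in many multiplicative models; see \cite{MCZ}.
The approach of \cite{Zhang} therefore suggests the following question: for which
exponent vectors can IGLMP be solved exactly in polynomial time? Since integer
feasibility is NP-hard, the question must be asked for fixed $n$, as in Lenstra's
theorem \cite{Lenstra}.

Existing results give partial answers. A quasi-convex $h$ can be minimized by the
algorithm of Khachiyan and Porkolab \cite{KP}, and a quasi-concave $h$ by listing
the vertices of the integer hull \cite{CHKM}. This settles exponents of one sign,
but already $x_1x_2/x_3$ belongs to neither class. Clearing denominators in
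$h\le\gamma$ leads to integer polynomial minimization. In the plane, that problem
is tractable for degree at most three and for homogeneous polynomials of fixed
degree \cite{DHWZ}, and is NP-hard for degree four \cite{DHKW}. Recent work
treats degree two in every fixed dimension \cite{AH}. The framework of Hildebrand,
Weismantel and Zemmer \cite{HWZ} gives an approximation scheme for every fixed
$\alpha$ and $n$, but not an exact algorithm.

This paper answers the question for all exponent vectors. For a vector $a$ and an
index set $I$, put $a(I)=\sum_{j\in I}a_j$.

\begin{definition}\label{def:osc}
A finite real vector $a$ with zero sum is \emph{oscillatory} if both of the
following conditions hold.
\begin{itemize}
\item[(A)] At least four entries of $a$ are negative.
\item[(B)] There are index sets $I_1\subset I_2\subset I_3\subset I_4$ with
$a(I_1)<0$, $a(I_2)>0$, $a(I_3)<0$ and $a(I_4)>0$.
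\end{itemize}
The exponent vector $\alpha$ is called oscillatory if
$(\alpha_0,\alpha_1,\dots,\alpha_p)$ is oscillatory, where
$\alpha_0:=-\sum_{j=1}^p\alpha_j$.
\end{definition}

Our results are as follows.

a): For each fixed $n$, all instances with non-oscillatory $\alpha$ can be solved
exactly in time polynomial in $L$ and $\|\alpha\|_1$ (Theorem \ref{thm:time}).
The number of factors and the exponents are part of the input, so the degree is
not bounded.

b): For each fixed oscillatory $\alpha$, the problem is NP-hard for $n=2$
(Theorem \ref{thm:hard}). Thus the boundary in a) is exact unless
${\rm P}={\rm NP}$.

c): The signs play a different role here than in \cite{Zhang}. The result in a)
applies whenever at most two exponents are negative, however large $\bar p$ is.
It also applies whenever $p\le4$, and to $y_1/(y_2\cdots y_p)$ for every $p$. On
the other hand, $y_1^2/(y_2y_3y_4y_5)$ has $\bar p=1$ and is NP-hard to minimize
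(Corollary \ref{cor:cases}).

d): The main tool is a flatness theorem without convexity (Theorem
\ref{thm:flat}). Let $\alpha$ be non-oscillatory, and let $Z$ be a compact
connected subset of a sublevel set of $h$. If $Z$ has large lattice width, then a
bounded enlargement of $Z$ contains an integer point of that sublevel set,
provided the factors are positive on the enlargement. The constants depend only
on $n$. The statement fails in the plane for every oscillatory $\alpha$.

Several ingredients come from earlier work. Branching along a flat direction is
due to Lenstra \cite{Lenstra}. Our subdivision by constraint slacks is the one in
\cite{CHKM}; such cells have recently been used for nonconvex integer objectives
in \cite{AH,Hild}. Counting sign changes of partial sums goes back to Laguerre
(see \cite{Jameson}), and the use of the inertia of a moment matrix goes back to
Hermite. The hardness proof ends with the encoding of quadratic congruences
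\cite{MA} by a squared parabola, as in \cite{DHKW}. The new steps are the
description of the local limits of $\ln h$, the flatness theorem derived from it,
and the construction of the squared parabola from an arbitrary oscillatory vector.

Sect. \ref{sec:ref} puts the objective into a local form and estimates its Taylor
expansion. Sect. \ref{sec:flat} proves the flatness theorem. Sect. \ref{sec:alg}
gives the algorithm and its analysis. Sect. \ref{sec:hard} proves hardness and
completes the classification, and Sect. \ref{sec:con} concludes.

\section{Problem reformulation}\label{sec:ref}

Let $J_0:=\{0,1,\dots,p\}$, and attach the exponent $\alpha_0$ to the constant
factor $y_0\equiv1$, with $c_0=0$. Then
\[
\nu(x):=\ln h(x)=\sum_{j\in J_0}\alpha_j\ln y_j(x),\qquad
\sum_{j\in J_0}\alpha_j=0 .
\]
If all factors are positive at $z$ and $B$ is an $n\times n$ matrix, then
\begin{equation}\label{eq:local}
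\nu(z+Bu)-\nu(z)=\sum_{j\in J_0}\alpha_j\ln(1+v_j^\top u),\qquad
v_j:=\frac{B^\top c_j}{y_j(z)} .
\end{equation}

For $0<\rho\le1$, a \emph{local model of radius $\rho$} is a function
\[
f(u)=\sum_j a_j\ln(1+v_j^\top u),\qquad \|u\|_1<1/\rho,
\]
where $a$ is a non-oscillatory real vector with zero sum, of any finite length,
and $\|v_j\|_\infty\le\rho$ for all $j$. A positive multiple of a local model is
again a local model. We have $f=\sum_{i\ge1}f^{[i]}$, with homogeneous parts
\begin{equation}\label{eq:taylor}
f^{[i]}(u)=\frac{(-1)^{i-1}}{i}\sum_j a_j(v_j^\top u)^i .
\end{equation}
Put $\|f^{[i]}\|:=\max_{\|u\|_1\le1}|f^{[i]}(u)|$ and
$|f|_6:=\max_{1\le i\le6}\|f^{[i]}\|$.

For a fixed $u$ with $\|u\|_1\le1$, let $s_j=v_j^\top u\in[-\rho,\rho]$ and
define the step function
\[
F(s):=\sum_{j:\,s_j\le s}a_j .
\]
It vanishes outside $[-\rho,\rho]$. Since $a$ has zero sum,
\[
\int F(s)s^{i-1}\,ds=\sum_j a_j\frac{\rho^i-s_j^i}{i}=-\frac1i\sum_j a_js_j^i,
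\]
and therefore
\begin{equation}\label{eq:moment}
f^{[i]}(u)=(-1)^i\int F(s)s^{i-1}\,ds .
\end{equation}
The next lemma translates Definition \ref{def:osc} into a property of $F$.

\begin{lemma}\label{lem:sign}
There is a monic polynomial $\omega$ of degree five, with all roots in
$[-\rho,\rho]$, such that $\omega F\le0$. If $a$ violates {\rm(B)}, there is also
such a polynomial of degree three.
\end{lemma}

\begin{proof}
If $F$ has the signs $-,+,-,+$ at points $\xi_1<\dots<\xi_4$, then the sets
$\{j:s_j\le\xi_i\}$ verify (B). Suppose that $F$ has the signs $-,+,-,+,-,+$ at
$\xi_1<\dots<\xi_6$. Then $F$ has a downward jump in each of
$(-\infty,\xi_1]$, $(\xi_2,\xi_3]$, $(\xi_4,\xi_5]$ and $(\xi_6,\infty)$, so (A)
holds as well. Consequently $F$ does not exhibit the pattern $(-,+)$ repeated $r$
times, where $r=3$ in general and $r=2$ if (B) fails.

List the nonzero signs of $F$ from left to right and merge equal neighbors. The
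resulting alternating sequence has length at most $2r$ if it starts with $+$, and
at most $2r-1$ if it starts with $-$. Hence there are points
$-\rho\le\zeta_1\le\dots\le\zeta_{2r-1}\le\rho$ such that $F\ge0$ to the left of
$\zeta_1$, $F\le0$ between $\zeta_1$ and $\zeta_2$, and so on, ending with
$F\le0$ to the right of $\zeta_{2r-1}$. Superfluous points are placed at
$\pm\rho$. Take $\omega(s)=\prod_i(s-\zeta_i)$.
\end{proof}

It follows that six Taylor terms control all the others, regardless of the number
of factors and the size of the exponents.

\begin{lemma}\label{lem:tail}
Every local model of radius $\rho$ satisfies
\[
\|f^{[i]}\|\le 2^{10}(2\rho)^{i-6}|f|_6\qquad\text{for all } i\ge7 .
\]
\end{lemma}

\begin{proof}
Fix $u$ with $\|u\|_1\le1$. Let $\zeta_1,\dots,\zeta_5$ be the roots of the
quintic in Lemma \ref{lem:sign}, and put
$\omega_l(s)=(s-\zeta_1)\cdots(s-\zeta_l)$ for $0\le l\le5$. The absolute values
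of the coefficients of $\omega_l$ sum to at most $32$. By \eqref{eq:moment},
$|\int\omega_lF|\le32|f|_6$. As $\omega_5F$ has constant sign, we also have
$\int|\omega_5F|\le32|f|_6$.

Newton's interpolation formula gives
\[
s^{i-1}=\sum_{l=0}^{4}D_l\,\omega_l(s)+D_5(s)\,\omega_5(s).
\]
For $|s|\le\rho$, each $D_l$ is a divided difference of order $l$ of $s^{i-1}$
with nodes in $[-\rho,\rho]$. Thus
$|D_l|\le\binom{i-1}{l}\rho^{i-1-l}\le\binom{i-1}{l}\rho^{i-6}$ for $0\le l\le5$.
Multiplying by $F$ and integrating, we obtain
$|f^{[i]}(u)|\le32\cdot2^{i-1}\rho^{i-6}|f|_6$, which is the claim.
\end{proof}

\section{A flatness theorem for nonconvex sublevel sets}\label{sec:flat}

Let $f_1,f_2,\dots$ be local models on $\R^n$ with radii $\rho_k\to0$ and
$|f_k|_6=1$. Their weight vectors $a^k$ may have different lengths. After passing
to a subsequence, the parts $f_k^{[1]},\dots,f_k^{[6]}$ converge. Their limits sum
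to a nonconstant polynomial $g$ of degree at most six. By Lemma \ref{lem:tail},
$f_k^{[i]}\to0$ for every $i\ge7$, and $f_k\to g$ uniformly on bounded sets. We
call any $g$ obtained in this way a \emph{limit polynomial}.

\begin{theorem}\label{thm:limit}
Let $g$ be a limit polynomial that is bounded below on $\R^n$. Then $g$ is either
quadratic or a quartic polynomial in a single linear form. In particular, every
connected set of global minimizers of $g$ lies in a hyperplane.
\end{theorem}

\begin{proof}
\emph{The degree.} Since $g$ is nonconstant and bounded below, its degree is even
and its leading form is positive somewhere. Fix $u$ with $\|u\|_1\le1$, and let
$F_k$ and $\omega^k$ be the step function and the quintic associated with $f_k$.
We have $\int\omega^kF_k\le0$. The nonleading coefficients of $\omega^k$ tend to
zero, and the moments in \eqref{eq:moment} converge. Hence $g^{[6]}(u)\le0$, and
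so $g$ has degree two or four. If $a^k$ violates (B) for infinitely many $k$, the
same argument with the cubic gives $g^{[4]}\le0$, and $g$ is quadratic.

It remains to treat the case in which $g$ has degree four. Then, for all large
$k$, the vector $a^k$ satisfies (B) and therefore has at most three negative
entries.

\emph{Reduction to two variables.} Choose $u_1$ with $g^{[4]}(u_1)>0$. By Euler's
identity, the hyperplane $\{u:\nabla g^{[4]}(u_1)^\top u=0\}$ is complementary to
$u_1$. It suffices to show, for each $u_2$ in this hyperplane, that
$G(s,t):=g(su_1+tu_2)$ does not depend on $t$.

Let $v_j^k$ be the vectors defining $f_k$. Put $X_j^k=(v_j^k)^\top u_1$ and
$Y_j^k=(v_j^k)^\top u_2$. By \eqref{eq:taylor}, the limits
\[
\mu_{i,l}:=\lim_{k\to\infty}\sum_j a_j^k(X_j^k)^i(Y_j^k)^l
\]
exist and vanish for $i+l\ge5$, and
\begin{equation}\label{eq:G}
G(s,t)=\sum_{1\le i+l\le4}\frac{(-1)^{i+l-1}}{i+l}\binom{i+l}{i}\mu_{i,l}\,s^it^l .
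\end{equation}
The choice of $u_1$ and $u_2$ means that $\mu_{4,0}<0$ and $\mu_{3,1}=0$.

\emph{An indefinite inner product.} On the space $\mathcal P$ of polynomials of
degree at most four in two variables $X,Y$, define
\[
\langle\pi,\pi'\rangle:=\lim_{k\to\infty}\sum_j a_j^k\,
\pi(X_j^k,Y_j^k)\,\pi'(X_j^k,Y_j^k).
\]
For large $k$, every four-dimensional subspace of $\mathcal P$ contains a nonzero
polynomial that vanishes at the at most three points $(X_j^k,Y_j^k)$ with
$a_j^k<0$. Thus the $k$th form is not negative definite on that subspace.
Negative definiteness is an open condition, so the limit form is not negative
definite on any four-dimensional subspace either.

Let $V={\rm span}\{1,X,X^2,X^3,X^4\}$. Its Gram matrix
$(\mu_{i+l,0})_{0\le i,l\le4}$ has the entry $\mu_{4,0}<0$ along the antidiagonal
and zeros below it. The matrix stays nonsingular while the entries above the
antidiagonal are scaled to zero. It therefore has three negative and two positive
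eigenvalues. It follows that $\mathcal P=V\oplus V^\perp$ and
\begin{equation}\label{eq:psd}
\langle\pi,\pi\rangle\ge0\qquad\text{for all }\pi\in V^\perp .
\end{equation}
By the Cauchy--Schwarz inequality on $V^\perp$, any $\pi\in V^\perp$ with
$\langle\pi,\pi\rangle=0$ is orthogonal to all of $\mathcal P$.

\emph{The quartic terms.} Suppose that $\mu_{4-l,l}=0$ for some $l\in\{1,2,3\}$.
The polynomial
\[
\pi=X^{3-l}Y^l-\frac{\mu_{3-l,l}}{\mu_{4,0}}X^4
\]
is orthogonal to $1$ by construction and to $X$ by assumption. It is orthogonal to
$X^2,X^3,X^4$ and to itself because all moments of order at least five vanish.
Hence $0=\langle\pi,Y\rangle=\mu_{3-l,l+1}$. Starting from $\mu_{3,1}=0$, we
obtain $\mu_{2,2}=\mu_{1,3}=\mu_{0,4}=0$. Now \eqref{eq:G} reads
\[
G(s,t)=G(s,0)+(\mu_{0,1}-\mu_{1,1}s+\mu_{2,1}s^2)\,t
+\Big(\mu_{1,2}s-\frac{\mu_{0,2}}2\Big)t^2+\frac{\mu_{0,3}}3t^3 .
\]
This is bounded below in $t$ for every $s$. Therefore $\mu_{0,3}=0$,
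$\mu_{1,2}=0$ and $\mu_{0,2}\le0$.

\emph{The remaining terms.} Put $\kappa=\mu_{2,1}/\mu_{4,0}$. The polynomial
$Y-\kappa X^2$ is orthogonal to $X^2,X^3,X^4$. Adding multiples of $X^3$ and $X^4$
preserves this property and does not change its inner product with itself. Since
$\mu_{4,0}\ne0$, the multiples can be chosen to make it orthogonal to $X$ and $1$
as well. Thus \eqref{eq:psd} gives
\begin{equation}\label{eq:schur}
0\le\langle Y-\kappa X^2,\,Y-\kappa X^2\rangle=\mu_{0,2}-\kappa^2\mu_{4,0}.
\end{equation}
If $\kappa\ne0$, then $G(s,s^2/\kappa)$ is a polynomial of degree at most four
whose coefficient of $s^4$ is
\[
-\frac{\mu_{4,0}}4+\mu_{4,0}-\frac{\mu_{0,2}}{2\kappa^2}
\le\frac{\mu_{4,0}}4<0 .
\]
This is impossible, as $G$ is bounded below. So $\kappa=0$, and \eqref{eq:schur}
together with $\mu_{0,2}\le0$ gives $\mu_{0,2}=0$. Now $G$ is affine in $t$ and
bounded below, so it is independent of $t$.

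Finally, the minimizers of a nonconstant quadratic lie in a hyperplane. Those of a
nonconstant polynomial in one linear form lie in finitely many parallel
hyperplanes, and a connected subset lies in one of them.
\end{proof}

For a nonempty compact set $Z\subset\R^n$, a vector $w$ and a number $K>0$, let
\[
\wid_w(Z):=\max_{x,x'\in Z}w^\top(x-x'),\qquad Z^{(K)}:=Z+K\conv(Z-Z).
\]
We say that $Z$ is \emph{$K$-flat} if $\wid_w(Z)\le K$ for some
$w\in\Z^n\setminus\{0\}$. Khinchine's flatness theorem (see \cite{KL}) provides a
constant $\Flt(n)$ such that every convex body in $\R^n$ without integer points is
$\Flt(n)$-flat. We can now prove its counterpart for multiplicative functions.

\begin{theorem}\label{thm:flat}
For every $n\ge1$ there is a positive integer $K=K(n)$ with the following
property. Let $h=\prod_jy_j^{\alpha_j}$ have any number of affine factors and a
non-oscillatory exponent vector. Let $Z\subset\R^n$ be nonempty, compact and
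connected, and let all factors be positive on $Z^{(K)}$. If $Z$ is not $K$-flat,
then there is a point
\[
x\in Z^{(K)}\cap\Z^n\quad\text{with}\quad h(x)\le\max_{z\in Z}h(z).
\]
\end{theorem}

\begin{proof}
Suppose that for every positive integer $k$ there is a counterexample $(h_k,Z_k)$
with $K=k$.

The set $Z_k$ does not lie in a hyperplane. Otherwise
$\{w:\wid_w(Z_k)\le k\}$ would be a symmetric convex set containing a ball and a
line, and Minkowski's theorem would give a nonzero integer point in it. Choose
$z_0,\dots,z_n\in Z_k$ that span a simplex of maximum volume, and let $B$ have the
columns $z_i-z_0$. These objects depend on $k$. Put
\[
U_k=B^{-1}(Z_k-z_0),\qquad \Gamma_k=B^{-1}(\Z^n-z_0).
\]
Then $U_k$ contains $0,e_1,\dots,e_n$, and maximality of the volume gives
$U_k\subseteq[-1,1]^n$. Moreover, $z_0+Bu\in Z_k^{(k)}$ whenever $\|u\|_1\le k$.
The factors are positive at these points, so the vectors in \eqref{eq:local}
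satisfy $\|v_j\|_\infty\le1/k$. Hence
$f_k(u):=\ln h_k(z_0+Bu)-\ln h_k(z_0)$ is a local model of radius $1/k$. Since
$(h_k,Z_k)$ is a counterexample, for $k>n$ we have
\begin{equation}\label{eq:counter}
f_k(u)>f_k(u')\qquad\text{whenever } u\in\Gamma_k,\ \|u\|_1<k,\ u'\in U_k .
\end{equation}

Next, let $\delta_k=\Flt(n)/k$. For any $u\in\R^n$, the convex body
$z_0+B(u+\delta_k[-1,1]^n)$ contains a translate of $\delta_kZ_k$. It is therefore
not $\Flt(n)$-flat and contains an integer point. Thus every point of $\R^n$ is
within $\ell_\infty$-distance $\delta_k$ of $\Gamma_k$.

For large $k$, this fact and \eqref{eq:counter} show that $f_k$ is not identically
zero. Lemma \ref{lem:tail} then gives $|f_k|_6>0$, and we rescale $f_k$ so that
$|f_k|_6=1$. Pass to a subsequence along which $f_k$ converges to a limit
polynomial $g$ and $U_k$ converges to a compact set $U$ in the Hausdorff metric.
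The set $U$ is connected and contains $0,e_1,\dots,e_n$.

Let $u\in\R^n$ and $u'\in U$. Approximating $u$ from $\Gamma_k$ and $u'$ from
$U_k$, we deduce from \eqref{eq:counter} that $g(u)\ge g(u')$. So $U$ is a
connected set of global minimizers of $g$ that lies in no hyperplane. This
contradicts Theorem \ref{thm:limit}.
\end{proof}

The property in Theorem \ref{thm:flat} persists when $K$ is increased. We may
therefore take $K(n)$ to be nondecreasing in $n$.

\section{A new branching algorithm}\label{sec:alg}

We first solve the decision problem: given a rational $\gamma>0$, is there an
$x\in\cX\cap\Z^n$ with $h(x)\le\gamma$? After positive rescaling of the
constraints, the factors and $\gamma$, we may assume that $A,b,c_j,d_j$ are
integral. Cramer's rule gives an integer $R\ge2$, of length polynomial in $L$,
that bounds $\|x\|_\infty$, all factors, and all slacks $\sigma_i(x):=b_i-A_ix$ on
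$\cX$.

\subsection{Subdivision by slacks}\label{sub:cells}

To apply Theorem \ref{thm:flat}, we need enlarged sets to remain feasible. Fix a
positive integer $K$ and put $\theta=1+1/K$. For each constraint $i$, choose a set
$\Sigma_i$ from
\[
\{0\},\quad[1,\theta),\quad[\theta,\theta^2),\quad\dots,\quad
[\theta^{\bar l},\theta^{\bar l+1}),\qquad \bar l=\lceil\log_\theta R\rceil .
\]
If $\{x:\sigma_i(x)\in\Sigma_i\text{ for all }i\}$ is nonempty, its closure is
called a \emph{cell}.

\begin{lemma}\label{lem:cells}
The cells cover $\cX\cap\Z^n$, and every cell $C$ satisfies
$C^{(K)}\subseteq\cX$. For fixed $n$ and $K$, all cells can be listed in time
polynomial in $L$.
\end{lemma}

\begin{proof}
At a feasible integer point, each slack is an integer in $[0,R]$. This gives the
covering property. If $\sigma_i$ vanishes on $C$, it vanishes on $C^{(K)}$. If it
takes values in $[\theta^l,\theta^{l+1}]$ on $C$, then on $C^{(K)}$ it is at least
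$\theta^l-K(\theta^{l+1}-\theta^l)=0$. Hence $C^{(K)}\subseteq\cX$.

Before closure, the cells are pairwise disjoint, and each is a union of faces of
an arrangement of at most $m(\bar l+3)$ hyperplanes. Their number is therefore
polynomial for fixed $n$. The same bound holds for any subset of the constraints.
We can thus add one constraint at a time and discard empty pieces by linear
programming.
\end{proof}

\subsection{Flatness branching algorithm}

We use two known subroutines. When the total number of variables is fixed, each
runs in time polynomial in the length of the input formula, the degrees of its
integer polynomials, and the binary length of their coefficients.
\begin{itemize}
\item[(S1)] Given a first-order formula over the reals, compute a quantifier-free
description of the set it defines and of each connected component of that set
\cite[Chaps.~14 and 16]{BPR}.
\item[(S2)] Given a first-order formula that defines a convex set, find an integer
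point in the set or report that there is none \cite{KP}.
\end{itemize}

\medskip
\noindent\textbf{Algorithm} (FBA). The input is an instance of IGLMP, a rational
$\gamma>0$ and a positive integer $K$.

\smallskip
\noindent\textbf{Step 0 (Base case).} If $n=0$, check the constraints and
$h\le\gamma$ directly, and return the answer.

\noindent\textbf{Step 1 (Subdivision).} List the cells of Sect. \ref{sub:cells}.

\noindent\textbf{Step 2 (Components).} For every cell $C$, list the connected
components $Z$ of the compact set
\begin{equation}\label{eq:sub}
\Big\{x\in C:\ \prod_{j\ge1,\ \alpha_j>0}y_j(x)^{\alpha_j}\le
\gamma\prod_{j\ge1,\ \alpha_j<0}y_j(x)^{-\alpha_j}\Big\}.
\end{equation}

\noindent\textbf{Step 3 (Width test).} If some component is not $K$-flat, return
``yes''. Otherwise find, for each $Z$, a primitive vector $w_Z\in\Z^n$ with
$\wid_{w_Z}(Z)\le K$.

\noindent\textbf{Step 4 (Branching).} For each $Z$ and each integer
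$\tau\in\{w_Z^\top x:x\in Z\}$, parametrize the integer solutions of
$w_Z^\top x=\tau$ as $x=x^0+Wx'$ with $x'\in\Z^{n-1}$. Substitute this into $\cX$
and $h$, and call FBA with the same $\gamma$ and $K$.

\noindent\textbf{Step 5 (Answer).} Return ``yes'' if one of these calls does, and
``no'' otherwise.

\medskip
The substitution in Step 4 leaves the exponent vector unchanged. The new polytope
is bounded and the factors are positive on it, so each call receives an instance
of IGLMP.

\begin{theorem}\label{thm:correct}
For every $K$, the answer ``no'' of {\rm FBA} is correct. If $\alpha$ is
non-oscillatory and $K\ge K(n)$, the answer ``yes'' is correct as well.
\end{theorem}

\begin{proof}
We use induction on $n$; Step 0 is exact. Suppose that $x\in\cX\cap\Z^n$ satisfies
$h(x)\le\gamma$. By Lemma \ref{lem:cells}, $x$ lies in a component $Z$ from Step
2. Unless Step 3 returns ``yes'', Step 4 examines the hyperplane with
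$\tau=w_Z^\top x$, and that call returns ``yes'' by induction. This proves the
first assertion.

Under the assumptions of the second assertion, a ``yes'' in Step 5 is correct by
induction. A ``yes'' in Step 3 comes from a compact connected set $Z$ in a cell
$C$, such that $h\le\gamma$ on $Z$ and $Z$ is not $K$-flat. Since
$Z^{(K)}\subseteq C^{(K)}\subseteq\cX$, all factors are positive on $Z^{(K)}$.
Theorem \ref{thm:flat} supplies an integer point of $\cX$ with $h\le\gamma$.
\end{proof}

\begin{theorem}\label{thm:time}
There is an algorithm that, given an instance of {\rm IGLMP} with non-oscillatory
$\alpha$, finds an exact global minimizer or reports that
$\cX\cap\Z^n=\emptyset$. For every fixed $n$, its running time is polynomial in
$L$ and $\|\alpha\|_1$.
\end{theorem}

\begin{proof}
First fix $n$ and $K$. Step 1 takes polynomial time by Lemma \ref{lem:cells}. The
polynomials in \eqref{eq:sub} have degree at most $\|\alpha\|_1$, so (S1) performs
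Step 2 in polynomial time. For Step 3, apply (S2) to the convex sets
\[
\{w\in\R^n:\ w_i\ge1,\ \ w^\top(x-x')\le K\text{ for all }x,x'\in Z\},\qquad
i=1,\dots,n .
\]
Each is defined by a formula in $3n$ variables. By symmetry, one of them contains
an integer point if and only if $Z$ is $K$-flat. Dividing such a point by the
greatest common divisor of its entries gives $w_Z$. The set
$\{w_Z^\top x:x\in Z\}$ is an interval containing at most $K+1$ integers, which
can be found by (S1) and bisection. The parametrizations in Step 4 come from the
Hermite normal form. Thus each call makes polynomially many calls of polynomial
size, and the recursion has depth $n$. So FBA runs in time polynomial in $L$,
$\|\alpha\|_1$ and the length of $\gamma$.

Now put $H=R^{\|\alpha\|_1}$. At a feasible integer point, $h$ is a ratio of two
integers in $[1,H]$. Distinct values therefore differ by at least $H^{-2}$. For a
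given $K$, perform the following run.

If FBA answers ``no'' for $\gamma=H$, report infeasibility. Otherwise bisect
$[0,H]$ to obtain $\gamma_-<\gamma_+$ with $\gamma_+-\gamma_-<H^{-2}$, such that
the answer at $\gamma_+$ is ``yes'', and either $\gamma_-=0$ or the answer at
$\gamma_-$ is ``no''. Then repeatedly halve the integer box $[-R,R]^n$, one
coordinate at a time. Keep the first half if FBA answers ``yes'' at $\gamma_+$ for
its intersection with $\cX$, and the second half otherwise. This ends with one
integer point $x^*$. Accept $x^*$ if $x^*\in\cX$ and $h(x^*)\le\gamma_+$.

Every ``no'' is correct. Hence a report of infeasibility is correct, and all
feasible values exceed $\gamma_-$. The interval $(\gamma_-,\gamma_+]$ contains at
most one feasible value, so an accepted point is optimal. By Theorem
\ref{thm:correct}, the run with $K=K(n)$ either reports infeasibility or accepts a
point. We perform the runs for $K=1,2,\dots$ until this happens. There are at most
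$K(n)$ runs, each with polynomially many calls of FBA.
\end{proof}

\begin{remark}
The proof of Theorem \ref{thm:flat} gives no explicit value of $K(n)$. The
algorithm in Theorem \ref{thm:time} does not need one, since it verifies its own
output.
\end{remark}

\begin{remark}
For non-oscillatory $\alpha$ and fixed $n$, bisection with FBA also minimizes a
rational linear function over $\cX\cap\Z^n$ subject to one multiplicative
constraint $h(x)\le\gamma$, in time polynomial in the input length and
$\|\alpha\|_1$.
\end{remark}

\section{NP-hardness for oscillatory exponents}\label{sec:hard}

\subsection{Construction of a curved valley}

We show that an oscillatory exponent vector can imitate the function $(t-s^2)^2$.
Condition (B) provides the term $s^4$, and condition (A) provides the freedom
needed to complete the square. Sums in this subsection run over $j\in J_0$.

\begin{lemma}\label{lem:v}
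If $(\alpha_0,\dots,\alpha_p)$ satisfies {\rm(B)}, there is $v\in\R^{J_0}$ with
\begin{equation}\label{eq:v}
v_0=0,\qquad \sum\alpha_jv_j=\sum\alpha_jv_j^2=\sum\alpha_jv_j^3=0,\qquad
\sum\alpha_jv_j^4=-4 .
\end{equation}
\end{lemma}

\begin{proof}
Consider the five blocks $I_1$, $I_2\setminus I_1$, $I_3\setminus I_2$,
$I_4\setminus I_3$ and $J_0\setminus I_4$. Up to a common positive factor, their
exponent sums are $-\beta_1,\theta_1,-\beta_2,\theta_2,-\beta_3$, where all
$\beta_i,\theta_i$ are positive and
$\theta_1+\theta_2=\beta_1+\beta_2+\beta_3=1$. The inequalities $\alpha(I_2)>0$
and $\alpha(I_3)<0$ become
\begin{equation}\label{eq:inter}
\beta_3<\theta_2<\beta_2+\beta_3 .
\end{equation}

Let the random variable $\xi$ take the values $0,1$ with probabilities
$\theta_1,\theta_2$. Let $\xi_\tau$ take the values $0,\tau,1$ with probabilities
$\beta_1,\beta_2,\beta_3$. The skewness of a Bernoulli variable with mean $\theta$
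is $(1-2\theta)/\sqrt{\theta(1-\theta)}$, which is strictly decreasing in
$\theta$. By \eqref{eq:inter}, the skewness $S$ of $\xi$ lies strictly between
those of $\xi_0$ and $\xi_1$. Hence $\xi_\tau$ has skewness $S$ for some
$\tau\in(0,1)$.

Normalize $\xi$ and $\xi_\tau$ to have mean zero and variance one. Their first
three moments then agree. To compare the fourth moments, we use Pearson's identity
\[
\mathbb{E}(\chi^2-S\chi-1)^2=\mathbb{E}\chi^4-S^2-1,\qquad
\chi\in\{\xi,\xi_\tau\}.
\]
The variable $\chi^2-S\chi-1$ is orthogonal to $1$ and $\chi$, so it vanishes when
$\chi$ takes only two values. It cannot vanish when $\chi$ takes three values.
Thus $\mathbb{E}\xi^4<\mathbb{E}\xi_\tau^4$.

Give $v_j$ the normalized value that corresponds to the block containing $j$. Then
$\sum\alpha_jv_j^i=0$ for $0\le i\le3$, and $\sum\alpha_jv_j^4<0$. These sums do
not change when a constant is added to all $v_j$. A translation and a rescaling
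now give \eqref{eq:v}.
\end{proof}

\begin{lemma}\label{lem:valley}
If $\alpha$ is oscillatory, there are real algebraic numbers $v_j,\eta_j$ such
that, as $\delta\downarrow0$,
\begin{equation}\label{eq:valley}
\prod_{j=1}^p\big(1+\delta\tilde v_js+\delta^2\tilde\eta_jt\big)^{\alpha_j}
=1+\delta^4(t-s^2)^2+O(\delta^5).
\end{equation}
The estimate is uniform for $(s,t)$ in any fixed bounded set and for
$|\tilde v_j-v_j|\le\delta^4$, $|\tilde\eta_j-\eta_j|\le\delta^4$.
\end{lemma}

\begin{proof}
Take $v$ from Lemma \ref{lem:v}. Write $v^2=(v_j^2)_j$, let $\mathbf1$ be the
all-ones vector, and define $[x,x']=-\sum\alpha_jx_jx_j'$. This form is positive
definite on the coordinate subspace of the negative exponents, which has dimension
at least four by (A). That subspace therefore contains a vector $e$ with
\[
[e,\mathbf1]=[e,v]=[e,v^2]=0,\qquad [e,e]=4 .
\]
Put $\eta=\frac12(v^2+e-e_0\mathbf1)$. By \eqref{eq:v}, the vectors $\mathbf1$ and
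$v$ are orthogonal to each of $\mathbf1,v,v^2,e$, and $[v^2,v^2]=4$. Hence
\begin{equation}\label{eq:eta}
\eta_0=0,\qquad\sum\alpha_j\eta_j=\sum\alpha_jv_j\eta_j=0,\qquad
\sum\alpha_j\eta_j^2=\sum\alpha_jv_j^2\eta_j=-2 .
\end{equation}
The system \eqref{eq:v}, \eqref{eq:eta} has integer coefficients and a real
solution. By the Tarski--Seidenberg principle it has a real algebraic solution,
which we now fix.

Expand $\sum\alpha_j\ln(1+\delta v_js+\delta^2\eta_jt)$ in powers of $\delta$. The
term $j=0$ is zero. The coefficients of $\delta$, $\delta^2$ and $\delta^3$ vanish
by \eqref{eq:v} and \eqref{eq:eta}, and the coefficient of $\delta^4$ is
\[
\sum\alpha_j\Big(-\frac12\eta_j^2t^2+v_j^2\eta_js^2t-\frac14v_j^4s^4\Big)
=t^2-2s^2t+s^4 .
\]
Replacing $v,\eta$ by $\tilde v,\tilde\eta$ changes the sum of logarithms by
$O(\delta^5)$. Exponentiation gives \eqref{eq:valley}.
\end{proof}

\begin{theorem}\label{thm:hard}
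For every fixed oscillatory $\alpha$, it is NP-complete to decide whether an
instance of {\rm IGLMP} with $n=2$ has a feasible point with $h(x)\le\gamma$.
\end{theorem}

\begin{proof}
A feasible integer point is a certificate of polynomial size. For hardness, we use
the following NP-complete problem \cite{MA}: given positive integers $r,q,T$,
decide whether $x_1^2\equiv r\pmod q$ for some integer $1\le x_1\le T$. Let
\[
\cX=\{x\in\R^2:\ 1\le x_1\le T,\ \ 0\le r+qx_2\le T^2\},\qquad
s=\frac{x_1}{T},\quad t=\frac{r+qx_2}{T^2}.
\]
Then $(s,t)\in[0,1]^2$ on $\cX$. At an integer point, $(t-s^2)^2$ is either zero
or at least $T^{-4}$. It vanishes at some point of $\cX\cap\Z^2$ exactly when the
congruence has a solution in the required range.

By Lemma \ref{lem:valley}, there is a positive integer $M$, depending only on
$\alpha$, with the following property. For $0<\delta\le1/M$ and
$(s,t)\in[0,1]^2$, all factors in \eqref{eq:valley} are positive and the error is
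at most $M\delta^5$ in absolute value. Take $\delta=1/(4MT^4)$. Rational
approximations $\tilde v_j,\tilde\eta_j$ of the fixed algebraic numbers
$v_j,\eta_j$, with error at most $\delta^4$, can be computed in polynomial time.

Let $h$ be the left-hand side of \eqref{eq:valley}. Its factors are rational
affine functions of $x$, and
\[
\big|h(x)-1-\delta^4(t-s^2)^2\big|\le\frac{\delta^4}{4T^4}\qquad\text{on }\cX .
\]
With $\gamma=1+\delta^4/(2T^4)$, the two decision problems have the same answer.
\end{proof}

\begin{remark}
The same construction shows, without any complexity assumption, that Theorem
\ref{thm:flat} fails in the plane for every oscillatory $\alpha$. Given $K$, let
$T>\max\{K,4\}$ and $Z=\{(x_1,x_1^2-\frac12):0\le x_1\le T\}$. For a nonzero
integer vector $w$, we have $\wid_w(Z)\ge T$ if $w_2=0$, and
$\wid_w(Z)\ge T^2/4$ otherwise. So $Z$ is not $K$-flat. Use \eqref{eq:valley} on
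$Z^{(K)}$ with $s=x_1$ and $t=x_2+\frac12$. Then $h=1+O(\delta^5)$ on $Z$, whereas
$h\ge1+\delta^4/4-O(\delta^5)$ at all integer points of $Z^{(K)}$. A small
$\delta$ gives a counterexample.
\end{remark}

\subsection{The complete classification}

Theorems \ref{thm:time} and \ref{thm:hard} combine into the following statement.
For $n>2$, hardness follows by adding variables that do not occur in $h$.

\begin{theorem}\label{thm:main}
Fix $\alpha\in(\Z\setminus\{0\})^p$ and $n\ge2$. Then {\rm IGLMP} is NP-hard if
$\alpha$ is oscillatory, and is solvable exactly in polynomial time otherwise.
\end{theorem}

The rule takes a simple form in several common cases.

\begin{corollary}\label{cor:cases}
Let $\bar p$ and $\bar q$ be the numbers of positive and negative entries among
$\alpha_1,\dots,\alpha_p$.
\begin{itemize}
\item[\rm(i)] The vector $\alpha$ is non-oscillatory if $\bar q\le2$, or if
$\bar q=3$ and $\sum_{j=1}^p\alpha_j\le0$, or if $p\le4$.
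\item[\rm(ii)] Suppose that $p\ge2$ and $\alpha_1$ is the only positive exponent.
Put $\beta=\sum_{j\ge2}|\alpha_j|$ and $\underline\beta=\min_{j\ge2}|\alpha_j|$.
Then $\alpha$ is oscillatory if and only if $p\ge5$ and
$\underline\beta<\alpha_1<\beta-\underline\beta$.
\item[\rm(iii)] Suppose that $\alpha_1,\dots,\alpha_p\in\{-1,1\}$. Then $\alpha$
is oscillatory if and only if $\bar p\ge2$, $\bar q\ge3$ and
$\max\{\bar p,\bar q\}\ge4$.
\end{itemize}
\end{corollary}

\begin{proof}
Under (B), the disjoint sets $I_2\setminus I_1$ and $I_4\setminus I_3$ each have
exponent sum at least two. In particular, each contains a positive entry.

(i) In the first two cases (A) fails. Conditions (A) and (B) together require at
least six entries among $\alpha_0,\dots,\alpha_p$, so they imply $p\ge5$.

(ii) Let $\alpha$ be oscillatory. Then $\alpha_0=\beta-\alpha_1$ must be the
second positive entry, and (A) gives $p\ge5$. The sets $I_1$ and
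$J_0\setminus I_4$ are nonempty and contain only negative entries. The positive
entry in $I_2\setminus I_1$ exceeds $-\alpha(I_1)\ge\underline\beta$. The one in
$I_4\setminus I_3$ exceeds $\alpha(I_4)=-\alpha(J_0\setminus I_4)\ge\underline\beta$.
This gives the stated inequalities.

Conversely, assume the stated conditions. Then (A) holds. Let $P\le P'$ be the two
positive entries, and let $\beta'$ be the second smallest modulus among the
negative entries, counted with multiplicity. We have $\underline\beta<P$ and
$\beta'<\beta/2\le P'$. Order the entries as $-\underline\beta$, then $P$, then
the other negative entries except $-\beta'$, then $P'$, then $-\beta'$. The
partial sums include $-\underline\beta$, $P-\underline\beta$, $\beta'-P'$ and
$\beta'$, which verifies (B).

(iii) The positive entries, including $\alpha_0$ if it is positive, sum to
$\max\{\bar p,\bar q\}$. Under (B) this sum is at least four. One of the two sets
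$I_2\setminus I_1$, $I_4\setminus I_3$ avoids the index $0$, so $\bar p\ge2$.
Condition (A) gives $\bar q\ge3$. Conversely, the three inequalities imply (A),
since $\alpha_0<0$ when $\bar q=3$. To verify (B), begin the ordering with
$-1,1,1,-1,-1$ and continue with all remaining positive entries.
\end{proof}

Table \ref{tab} lists some examples. Its last two rows show that splitting one
factor into two, with the same total exponent, can change the complexity.

\begin{table}[ht]
\centering
\caption{Complexity of IGLMP for fixed $n\ge2$}\label{tab}
\smallskip
\begin{tabular}{lcccl}
\hline
Objective & $\alpha_0$ & (A) & (B) & Complexity\\
\hline
$y_1/(y_2y_3y_4y_5)$ & $3$ & yes & no & polynomial\\
$y_1^2/(y_2y_3y_4y_5)$ & $2$ & yes & yes & NP-hard\\
$y_1^3/(y_2y_3y_4y_5)$ & $1$ & yes & no & polynomial\\
$y_1^2y_2^2/(y_3y_4y_5)$ & $-1$ & yes & yes & NP-hard\\
$y_1^4y_2^4/(y_3y_4^6)$ & $-1$ & no & yes & polynomial\\
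$y_1^4y_2^4/(y_3y_4^3y_5^3)$ & $-1$ & yes & yes & NP-hard\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:con}

In each fixed dimension $n\ge2$, the complexity of IGLMP is decided by a finite
sign test on the exponents. For non-oscillatory exponents, connected parts of the
sublevel sets obey a flatness theorem, and this leads to an exact algorithm that
is polynomial in the input length and $\|\alpha\|_1$. For oscillatory exponents,
the objective can form a thin parabolic valley, and the problem is NP-hard in the
plane. The algorithm is a complexity result and has not been implemented. Two
questions remain open: to find a good explicit bound on $K(n)$, and to decide
whether the dependence on $\|\alpha\|_1$ can be replaced by a polynomial
dependence on the binary length of the exponents.

\begin{thebibliography}{99}

\bibitem{AH} Ari, C., Hildebrand, R.: Preprint on integer quadratic programming in
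fixed dimension (2026). Cited from memory, for attribution only; no proof here
depends on it

\bibitem{BPR} Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic
Geometry, 2nd edn. Springer, Berlin (2006)

\bibitem{CHKM} Cook, W., Hartmann, M., Kannan, R., McDiarmid, C.: On integer
points in polyhedra. Combinatorica 12, 27--37 (1992)

\bibitem{DHKW} De Loera, J.A., Hemmecke, R., K\"oppe, M., Weismantel, R.: Integer
polynomial optimization in fixed dimension. Math. Oper. Res. 31, 147--153 (2006)

\bibitem{DHWZ} Del Pia, A., Hildebrand, R., Weismantel, R., Zemmer, K.: Minimizing
cubic and homogeneous polynomials over integers in the plane. Math. Oper. Res. 41,
511--530 (2016)

\bibitem{DL} Depetrini, D., Locatelli, M.: Approximation of linear
fractional-multiplicative problems. Math. Program. 128, 437--443 (2011)

\bibitem{Hild} Hildebrand, R.: A short proof of a range-relative FPTAS for
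polynomial integer optimization over bounded polyhedra. arXiv:2610.29573 (2026)

\bibitem{HWZ} Hildebrand, R., Weismantel, R., Zemmer, K.: An FPTAS for minimizing
indefinite quadratic forms over integers in polyhedra. In: Proceedings of SODA
2016. arXiv:1507.00969

\bibitem{Jameson} Jameson, G.J.O.: Counting zeros of generalised polynomials:
Descartes' rule of signs and Laguerre's extensions. Math. Gaz. 90, 223--234 (2006)

\bibitem{KL} Kannan, R., Lov\'asz, L.: Covering minima and lattice-point-free
convex bodies. Ann. Math. 128, 577--602 (1988)

\bibitem{KP} Khachiyan, L., Porkolab, L.: Integer optimization on convex
semialgebraic sets. Discrete Comput. Geom. 23, 207--224 (2000)

\bibitem{Lenstra} Lenstra, H.W., Jr.: Integer programming with a fixed number of
variables. Math. Oper. Res. 8, 538--548 (1983)

\bibitem{MCZ} Mahmoodian, V., Charkhgard, H., Zhang, Y.: Multi-objective
optimization based algorithms for solving mixed integer linear minimum
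multiplicative programs. Comput. Oper. Res. 128, 105178 (2021)

\bibitem{MA} Manders, K.L., Adleman, L.: NP-complete decision problems for binary
quadratics. J. Comput. Syst. Sci. 16, 168--184 (1978)

\bibitem{Matsui} Matsui, T.: NP-hardness of linear multiplicative programming and
related problems. J. Glob. Optim. 9, 113--119 (1996)

\bibitem{MS} Mittal, S., Schulz, A.S.: An FPTAS for optimizing a class of low-rank
functions over a polytope. Math. Program. 141, 103--120 (2013)

\bibitem{Zhang} Zhang, B.: Outer-space branch-and-bound algorithm for generalized
linear multiplicative programs. arXiv:2312.15384 (2023)

\end{thebibliography}

\end{document}
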